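\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}

\title{Variational Auto-Encoders: Self-annealing reaches the global optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that learning the variance $\sigma^2$ of the observation model makes the training of an idealized Variational Auto-Encoder globally convergent. The setting is the large sample limit, with an exact encoder and an unconstrained decoder trained by plain gradient flow.
A first contribution is a conservation law tying $1/\sigma^2$ to the entropy of the decoder output. It implies that training cannot stall: for every compactly supported data distribution in $\R^D$, the variance and the reconstruction error tend to zero. If the data have finite Fisher information, their score is recovered as well.
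A second contribution is that the learned variance certifies the generative model. For a smooth positive density on the torus, the Kullback--Leibler error is smaller than every power of $\sigma$, whatever the latent space.
Together these results give convergence to every such density, in every dimension, with no separation or log-concavity assumption, no injected noise and no schedule. With $\sigma$ frozen at the true noise level of the data, the same initial decoder can remain trapped forever.
\end{abstract}

\section{Introduction}

A Variational Auto-Encoder (VAE) \cite{KW,RMW} has to learn where the data lie and how they are distributed there. Berger and Sebag \cite{BS} call these tasks Pb~(1) and Pb~(2), and argue that the outcome hinges on the standard deviation $\sigma$ of the observation model. They prove that a fixed $\sigma$ that is too large prevents the identification of a hyper-sphere. They also report an unexplained experiment: a VAE that learns $\sigma$ does much better than one whose $\sigma$ is frozen at the value eventually learned. They interpret this as an annealing process controlled by the model itself.

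The purpose of annealing is to reach a global optimum. This paper proves that self-annealing does so, in the idealized regime of \cite[Theorem 1]{BS}: infinitely many samples and arbitrarily powerful encoder and decoder.

Our first claim is that self-annealing \emph{cannot stall}. Let $G_t$ be the law of the decoder output, $H$ the differential entropy and $\eta$ the learning rate of $\log\sigma$. For any data distribution,
\[
\frac{1}{2\eta\sigma_t^2}+H(G_t)\quad\text{is constant during training.}
\]
Every suboptimal stationary point has a singular $G$, hence entropy $-\infty$. None of them can therefore be approached from a decoder of finite entropy. In particular, for data on a compact manifold in $\R^D$, the variance and the reconstruction error vanish (Theorem~\ref{th:stall}).

Our second claim is that self-annealing \emph{cannot fail silently}. If the data have a smooth positive density $P$ on the torus, the generated density $p_t$ satisfies $\KL(P\|p_t)\le C_n\sigma_t^n$ for every $n$, once the initial variance has been halved (Theorem~\ref{th:cert}). For such data, success on Pb~(1) forces success on Pb~(2). This is the main technical step.

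The two claims yield the main result (Theorem~\ref{th:main}): \emph{for every smooth positive density on the torus, $\KL(P\|p_t)\to0$}. The initial decoder needs finite entropy, and a mild condition keeps $\sigma$ from diverging. The conclusion is false for a frozen variance, even one for which the model contains $P$ (Proposition~\ref{pr:trap}).

Section~\ref{sec:back} fixes the setting and reviews earlier work. Section~\ref{sec:impact} establishes the first claim. Section~\ref{sec:low} establishes the second and derives global convergence. Section~\ref{sec:conc} states the limits of the analysis.

\section{Formal Background and Related Work}\label{sec:back}

The data space $\Omega$ is either $\R^D$ or the torus $\T^D=(\R/2\pi\mathbb Z)^D$. The data distribution is $P$, and the same letter denotes its density when there is one. On $\R^D$, $P$ is always assumed to have compact support.

Write $\tau=\sigma^2$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau\mathbf I)$ on $\R^D$. Let $k_\tau=\varphi_\tau$ on $\R^D$, and let $k_\tau$ be the periodization of $\varphi_\tau$ on $\T^D$. In both cases $\partial_\tau k_\tau=\frac12\Delta k_\tau$.

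The latent variable $z$ has a fixed prior $\pi$. A decoder is any $\mu\in L^\infty(\pi;\R^D)$, and $G$ is the law of $\mu(z)$ in $\Omega$. The observation model is $p(x|z)=k_\tau(x-\mu(z))$, so the generated density is $p=k_\tau*G$. An arbitrarily powerful encoder equals the posterior. The evidence lower bound is then tight, and the loss is
\[
\mathcal L(\mu,\sigma)=-\int\log p\,dP .
\]
If $P$ has finite entropy, $\mathcal L=H(P)+\KL(P\|p)$.

Let $X\sim P$. Given $X=x$, the \emph{reconstruction} $Y\in\R^D$ has law $\varphi_\tau(x-y)G(dy)/p(x)$. On the torus, functions and measures are identified with their periodic extensions. The symbol $\E$ refers to the pair $(X,Y)$.

\paragraph{Training dynamics.}
Define
\[
\Psi(y)=\int\frac{k_\tau(x-y)}{p(x)}\,dP(x),\qquad Q=\int|\nabla\Psi|^2dG,
\]
\begin{equation}\label{eq:S}
S=\int\Delta\Psi\,dG=\int\frac{\Delta p}{p}\,dP=\frac{\E|X-Y|^2-D\tau}{\tau^2}.
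\end{equation}
The $L^2(\pi)$ gradient of $\mathcal L$ in $\mu$ is $-\nabla\Psi\circ\mu$, and $\partial\mathcal L/\partial\log\sigma=-\tau S$. We study the gradient flow in $(\mu,\log\sigma)$, with relative learning rate $\eta>0$:
\begin{equation}\label{eq:flow}
\dot\mu(z)=\nabla\Psi(\mu(z)),\qquad \dot\tau=2\eta\tau^2S .
\end{equation}
Along this flow,
\begin{equation}\label{eq:diss}
\dot{\mathcal L}=-Q-\eta\tau^2S^2,\qquad \frac{d}{dt}\frac1{2\eta\tau}=-S .
\end{equation}

The vector field is smooth on $L^\infty\times(0,\infty)$, and solutions exist for all $t\ge0$. Indeed, \eqref{eq:S} gives $\dot\tau\ge-2\eta D\tau$. On $\T^D$, both $\nabla\Psi$ and $\tau S$ are bounded when $\tau$ is bounded below. On $\R^D$, $\tau$ is bounded above because $\frac D2\log(2\pi\tau)\le\mathcal L\le\mathcal L_0$. Also on $\R^D$, $\nabla\Psi(y)$ is a positive combination of the vectors $x-y$ with $x\in\operatorname{supp}P$. Hence $G_t$ stays in any closed ball that carries $P$ and $G_0$.

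\paragraph{Initialization.}
An initialization is \emph{admissible} if $G_0$ has a density of finite entropy and, on the torus only, one of the following holds:
\begin{equation}\label{eq:adm}
\mathcal L_0<D\log2\pi\qquad\text{or}\qquad 2\eta\sigma_0^2\,\bigl(D\log2\pi-H(G_0)\bigr)<1 .
\end{equation}
The first condition says that the initial model beats the uniform density. The second holds when $\eta\sigma_0^2$ is small, and always when $G_0$ is uniform. Their only role is to exclude $\sigma\to\infty$. Full support of $G_0$ is not required.

\paragraph{Learned variance in VAEs.}
The practical benefit of learning $\sigma$ is documented in \cite{BS,Ryb}. Dai and Wipf \cite{DW} studied the optima of the loss on manifold data and predicted that training drives $\sigma$ and the reconstruction error to zero. They did not analyse the dynamics. Koehler et al.\ \cite{KMZR} analysed the gradient flow of linear VAEs. Theorem~\ref{th:stall} proves this prediction for unconstrained decoders with an exact encoder. Lowering $\sigma$ along an external schedule is the deterministic annealing of Rose \cite{Rose}.

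\paragraph{Convergence for mixtures.}
With $\sigma$ frozen, \eqref{eq:flow} is the Wasserstein gradient flow of the mixture likelihood \cite{YWR,YENM}. Yan, Wang and Rigollet \cite{YWR} report that they could not prove convergence of this flow. When the weights are trained too, they show, in the spirit of \cite{CB}, that any limit is optimal. Convergence of that scheme was established in \cite{WJL}. Global convergence with trained weights is also known for finite Gaussian mixtures that are well separated \cite{ZXFD} or univariate \cite{EM1}. Obstructions are given in \cite{Jin,ZZX}. In a VAE the weights are set by the prior and are not trained. For kernel discrepancies, injected noise \cite{AKSG} and decreasing bandwidths \cite{Kang} give convergence under conditions to be checked along the trajectory. The results below assume nothing about the trajectory.

\paragraph{Borrowed ideas.}
Invariances of a loss are known to produce conserved quantities of its gradient flow \cite{DHL,Kun}. The invariance used here is that blurring $G$ while sharpening the observation model leaves $p$ unchanged. Entropy appears because blurring is its Wasserstein gradient flow \cite{JKO}. Differentiating the entropy along another flow to obtain a Sobolev estimate is the flow interchange technique \cite{MMS}, used for mollified diffusions in \cite{LM}.

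\section{Impact of learning the sharpness}\label{sec:impact}

\subsection{A conservation law}

\begin{theorem}\label{th:cons}
If $G_0$ has a density of finite entropy, then so does $G_t$, and
\[
\frac1{2\eta\sigma_t^2}+H(G_t)=\frac1{2\eta\sigma_0^2}+H(G_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
The field $\nabla\Psi_t$ is smooth with bounded derivatives, locally uniformly in $t$. Its flow $T_t$ is a diffeomorphism of $\Omega$ that maps $G_0$ to $G_t$. A change of variables and Liouville's formula give
\[
H(G_t)-H(G_0)=\int\log\det\nabla T_t\,dG_0=\int_0^t\!\!\int\Delta\Psi_u\,dG_u\,du=\int_0^tS_u\,du .
\]
The claim follows from \eqref{eq:diss}.
\end{proof}

\begin{theorem}[Training does not stall]\label{th:stall}
Let $P$ be any data distribution, possibly singular, and let the initialization be admissible. Then at least one of the following holds.
\begin{itemize}
\item[(i)] $\sigma_t\to0$, and $\E|X-Y|^2=O\bigl(\sigma_t^2\log(1/\sigma_t)\bigr)$.
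\item[(ii)] $\Omega=\T^D$, $P$ has a smooth positive density, and $\KL(P\|p_t)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
The variance is bounded above. This was shown for $\R^D$ in Section~\ref{sec:back}. On $\T^D$, $\mathcal L\to D\log2\pi$ uniformly in $G$ as $\tau\to\infty$, which settles the first case of \eqref{eq:adm}. The second case follows from Theorem~\ref{th:cons} and $H\le D\log 2\pi$.

Suppose that $\tau_{t_n}\ge c>0$ along some sequence $t_n\to\infty$. Then the nonincreasing function $\mathcal L_t$ is bounded below, and \eqref{eq:diss} gives $\int_0^\infty Q\,dt<\infty$. Choose $u_n\in[t_n,t_n+1]$ with $Q_{u_n}\to0$. Note that $\tau_{u_n}\ge ce^{-2\eta D}$.

By Theorem~\ref{th:cons}, the entropies $H(G_{u_n})$ are bounded below. The densities live on a fixed compact set, so they are uniformly integrable. Along a subsequence, $\tau_{u_n}\to\tau>0$ and $G_{u_n}$ converges weakly to an \emph{absolutely continuous} law $G$.

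Let $p$ and $\Psi$ correspond to $(G,\tau)$. Then $1/p_{u_n}\to1/p$ uniformly on $\operatorname{supp}P$, and $\nabla\Psi_{u_n}\to\nabla\Psi$ uniformly. Hence $\int|\nabla\Psi|^2dG=0$, and $\nabla\Psi$ vanishes on a set of positive Lebesgue measure. Now $\Psi=k_\tau*\nu$ for the finite measure $\nu=P/p$, so $\Psi$ is real-analytic. It is therefore constant, and the constant is $\int\Psi\,dG=1$.

On $\R^D$ this is impossible, because $\Psi$ vanishes at infinity. On $\T^D$, no Fourier coefficient of $k_\tau$ vanishes, so $\nu$ is Lebesgue measure and $P=p$. Thus $\KL(P\|p_{u_n})\to0$ along the subsequence, and (ii) follows by monotonicity of the loss.

If there is no such sequence $t_n$, then $\sigma_t\to0$. For $\tau\le1$,
\[
\E\bigl[e^{|X-Y|^2/4\tau}\mid X=x\bigr]=2^{D/2}\,\frac{(k_{2\tau}*G)(x)}{p(x)}\le\frac{C\tau^{-D/2}}{p(x)} .
\]
Jensen's inequality gives $\E|X-Y|^2\le4\tau\bigl(\mathcal L_0+\log(C\tau^{-D/2})\bigr)$, which proves (i).
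\end{proof}

\subsection{From reconstruction to the score}

Assume now that $P$ has finite Fisher information, that is, $\sqrt P\in W^{1,2}(\Omega)$. Define the data score, the score error and the relative Fisher information by
\[
s=\nabla\log P,\qquad e=s-\nabla\log p,\qquad I=\E|e(X)|^2 .
\]

\begin{lemma}\label{le:id}
For every bounded measurable vector field $F$ on $\Omega$,
\begin{align}
\int F\cdot\nabla\Psi\,dG&=\E[F(Y)\cdot e(X)],\qquad S=-\E[\nabla\log p(X)\cdot e(X)],\label{eq:id1}\\
S+\int F\cdot\nabla\Psi\,dG&=I+\E\bigl[(F(Y)-s(X))\cdot e(X)\bigr].\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
The function $P/p$ belongs to $W^{1,1}$ and has gradient $(P/p)e$. Thus $\nabla\Psi=k_\tau*((P/p)e)$, which gives the first identity. Integrating $S=\int(P/p)\Delta p$ by parts gives the second. Adding them and writing $\nabla\log p=s-e$ gives \eqref{eq:id2}.
\end{proof}

Identity \eqref{eq:id2} says that the two gradients together emulate a Langevin step towards $P$. The decoder supplies the drift and the variance supplies the diffusion.

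\begin{theorem}\label{th:score}
Let $\Omega=\R^D$, let $P$ have finite Fisher information, and let the initialization be admissible. Then
\[
\lim_{T\to\infty}\frac1T\int_0^T\!\!\int|\nabla\log P-\nabla\log p_t|^2\,dP\,dt=0 .
\]
\end{theorem}

\begin{proof}
Given $\varepsilon>0$, choose a bounded Lipschitz field $F$ with $\E|F(X)-s(X)|^2\le\varepsilon$. By \eqref{eq:id2} and Young's inequality,
\[
I\le2S+2\|F\|_\infty\sqrt Q+\E|F(Y)-s(X)|^2 .
\]
By \eqref{eq:diss}, $\int_0^TS\,dt\le1/(2\eta\tau_0)$. The Sobolev embedding puts $P$ in some $L^q$ with $q>1$. Hence $\mathcal L\ge H(P)>-\infty$, and $Q$ is integrable in time. By Theorem~\ref{th:stall}, the last term has upper limit at most $\varepsilon$. The time average of $I$ therefore has upper limit at most $\varepsilon$.
\end{proof}

In this generality the score cannot be replaced by the distribution itself. Let $P$ give mass $\frac12$ to each of two unit balls whose centers are at distance $10$. Let $G_0$ give masses $\frac14$ and $\frac34$ to the concentric balls of radius $2$. If $\sigma_0$ is small, Theorem~\ref{th:cons} keeps $\sigma_t$ small forever. On the boundary of either larger ball, the near data contribute at least $e^{-9/(2\tau)}$ to the inward component of $\tau\nabla\Psi$, up to a constant factor. The far data contribute $O(e^{-20/\tau})$. Both balls are thus invariant, and the wrong masses persist. The next section shows that a connected background of data, however faint, removes this obstruction on the torus.

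\section{Inspecting the low-variance dynamics}\label{sec:low}

In this section $\Omega=\T^D$, and $P$ is a positive $C^\infty$ density. This covers any distribution, on a manifold or otherwise, observed with Gaussian noise of any positive variance.

\subsection{The learned variance as a certificate}

\begin{theorem}\label{th:cert}
For every $n\geq1$ there is a constant $C_n$, depending only on $P$, $\eta$ and $n$, with the following property. For any latent space and any initialization, admissible or not,
\[
\KL(P\|p_t)\le C_n\,\sigma_t^{\,n}\qquad\text{whenever }\sigma_t^2\le\sigma_0^2/2 .
\]
\end{theorem}

Proving $I\to0$ would not suffice. For $D\ge3$, the density $p=\frac12(P+k_\tau)$ has $I\to0$ as $\tau\to0$, while $\KL(P\|p)\to\log2$. Half of the generated samples hide in a spike that the data hardly see. To exclude such spikes we show that $I$ falls below every power of $\sigma$. The tool is a Lyapunov function in which spikes are truncated.

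\begin{proof}
Fix an integer $N$ such that $2N-2-2D\ge n(D+2)/2$. All constants depend only on $P$, $\eta$ and $N$. In Steps 1--4, $G$ is arbitrary and $\tau\le\tau_1$, where $\tau_1\le1$ is a small constant. Since $P$ is bounded above and below, $I$ is comparable to $\int|e|^2dx$, and $P$ satisfies a Poincar\'e inequality.

\medskip\noindent\emph{Step 1: crude bounds.}
Given $X$ and the class of $Y$ modulo $2\pi\mathbb Z^D$, the vector $Y-X$ is a discrete Gaussian on a translate of $2\pi\mathbb Z^D$. Hence $\E[|Y-X|^2\mid X]\le C$. Moreover,
\[
\nabla\log p(x)=\tau^{-1}\E[Y-x\mid X=x],\qquad \nabla^2\log p(x)=\tau^{-2}\operatorname{Cov}(Y\mid X=x)-\tau^{-1}\mathbf I .
\]
Together with \eqref{eq:id1} and \eqref{eq:flow}, this gives
\begin{equation}\label{eq:crude}
|e|\le C/\tau,\qquad|\nabla e|\le C/\tau^2,\qquad|\dot\tau|\le C\tau\sqrt I .
\end{equation}
The function $\log(P/p)$ has maximum at least $\KL(P\|p)$ and minimum at most $0$. Thus $m=\max|e|\ge c\,\KL(P\|p)$. By \eqref{eq:crude}, $|e|\ge m/2$ on a ball of radius $cm\tau^2\le1$. Therefore
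\begin{equation}\label{eq:KLI}
\KL(P\|p)^{D+2}\le C\tau^{-2D}I .
\end{equation}

\medskip\noindent\emph{Step 2: approximate deconvolution.}
For a smooth function $f_\tau(x)$ on $[0,\tau_1]\times\T^D$, let
\[
\mathcal Rf_\tau=\sum_{j=0}^N\frac{(-\tau\Delta/2)^j}{j!}f_\tau .
\]
Differentiating $u\mapsto k_u*\sum_{j\le N}(-u\Delta/2)^jf_\tau/j!$ gives
\[
k_\tau*\mathcal Rf_\tau-f_\tau=\int_0^\tau\frac{(-u)^N}{N!}\,k_u*(\Delta/2)^{N+1}f_\tau\,du .
\]
This remainder and its $\tau$-derivative are $O(\tau^N)$, together with all their spatial derivatives. Define
\[
g_\tau=\mathcal RP,\qquad V_\tau=-\log g_\tau,\qquad F=-\nabla V_\tau,\qquad U=\mathcal R(V_\tau-V_0).
\]
For small $\tau_1$, $g_\tau$ is a probability density bounded away from zero, so these functions are smooth in $(\tau,x)$. The function $U$ and its spatial derivatives are $O(\tau)$. With remainders as just described,
\begin{equation}\label{eq:dec}
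k_\tau*g_\tau=P+O(\tau^N),\qquad k_\tau*U=V_\tau-V_0+O(\tau^N).
\end{equation}

\medskip\noindent\emph{Step 3: the score error controls the posterior.}
Let $B_\rho$ be the closed ball of radius $\rho$ centered at $0$. Let $\bar e(x)^2$ be the average of $|e(x+\sigma h)|^2$ over $h\in B_4$, so that $\int\bar e^2dx\le CI$. Call $x$ \emph{good} if $\sigma\bar e(x)\le1$. The other points form a set of measure at most $C\sigma^2I$. Put $\xi=(Y-x)/\sigma$, and write $\E_x$ for the expectation given $X=x$. We claim that
\begin{align}
\E_x\exp(2|\xi|)&\le C&&\text{for good }x,\label{eq:tail}\\
|\E_xF(Y)-s(x)|&\le C\bigl(\sigma\bar e(x)+\tau^N\bigr)&&\text{for all }x.\label{eq:post}
\end{align}
The left side of \eqref{eq:post} is bounded, so only good points need attention. Fix one, and consider the convex function
\[
\Lambda(h)=\log\E_x\exp(h\cdot\xi)=\log p(x+\sigma h)-\log p(x)+|h|^2/2 .
\]
Its gradient $h+\sigma(s-e)(x+\sigma h)$ is bounded in $L^2(B_4)$. By the Poincar\'e inequality, $\Lambda$ minus its mean is bounded in $L^1(B_4)$. The Lipschitz constant of a convex function on $B_3$ is at most a constant times its $L^1(B_4)$ norm \cite[Section 6.3]{EG}. Since $\Lambda(0)=0$, we obtain $|\Lambda|\le C$ on $B_3$.

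There is a finite set of vectors $h\in B_3$ for which $\max_hh\cdot\xi\ge2|\xi|$ for all $\xi$. This proves \eqref{eq:tail}. In turn, \eqref{eq:tail} and $|\Lambda|\le C$ bound the derivatives of $\Lambda$ of each fixed order on $B_1$.

Let $\tilde\E_x$ and $\tilde\Lambda$ be the same objects with $g_\tau\,dy$ in place of $G$. They obey the same bounds, because $g_\tau$ is bounded above and below. By \eqref{eq:dec},
\[
\nabla(\Lambda-\tilde\Lambda)(h)=-\sigma e(x+\sigma h)+O(\tau^N).
\]
The $L^2(B_1)$ norm of this field is at most $C\varepsilon$, where $\varepsilon=\sigma\bar e(x)+\tau^N$. Let $\theta=1-1/(2N)$. For $M$ large, Sobolev embedding and interpolation give
\[
\|v\|_{C^{2N}(B_1)}\le C\|v\|_{L^2(B_1)}^{\theta}\|v\|_{W^{M,2}(B_1)}^{1-\theta}.
\]
Apply this to $v=\nabla(\Lambda-\tilde\Lambda)$. The cumulants of $\xi$ of order at most $2N$ under the two laws differ by at most $C\varepsilon^\theta$. The same holds for the moments, which are polynomials in these bounded cumulants.

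Expand $F(x+\sigma\xi)$ to order $2N-1$, with remainder $O(\sigma^{2N}|\xi|^{2N})$. The constant terms cancel, and every other term carries a factor $\sigma$. Hence
\[
|\E_xF(Y)-\tilde\E_xF(Y)|\le C\sigma\varepsilon^\theta+C\tau^N\le C\varepsilon ,
\]
where we used $\sigma=(\tau^N)^{1-\theta}\le\varepsilon^{1-\theta}$. Finally, $Fg_\tau=\nabla g_\tau$, so $\tilde\E_xF(Y)=\nabla\log(k_\tau*g_\tau)(x)=s(x)+O(\tau^N)$. This proves \eqref{eq:post}. Inserting it in \eqref{eq:id2} yields
\begin{equation}\label{eq:mainterm}
S+\int F\cdot\nabla\Psi\,dG=I+O\bigl(\sigma I+\tau^N\sqrt I\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: a Lyapunov function.}
Let $r=p/P$, so that $\nabla r=-re$. Fix a smooth function $\chi$ with $\chi(r)=r$ on $[0,2]$ and $\chi$ constant on $[4,\infty)$. Define
\begin{equation}\label{eq:K}
K=\frac1{2\eta\tau}+\int V_0\,dG+\int UP\chi(r)\,dx .
\end{equation}
The last two terms are bounded. We claim that, for $\tau_1$ small enough,
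\begin{equation}\label{eq:lyap}
\dot K\le-I/2\qquad\text{at all times when }\tau\le\tau_1\text{ and }I\ge\tau^{2N-2}.
\end{equation}
At such times $\tau^N\le\tau\sqrt I$.

Let $A=\{r\ge2\}$. We have $\E\log r(X)\le0$ and, by the Poincar\'e inequality, $\operatorname{Var}\log r(X)\le CI$. Chebyshev's inequality gives
\begin{equation}\label{eq:A}
|A|\le CI .
\end{equation}
The generated density evolves by $\partial_tp=-\operatorname{div}J+\frac12\dot\tau\Delta p$, where $J=k_\tau*(\nabla\Psi\,G)$. Differentiating \eqref{eq:K} and integrating by parts, we find
\begin{equation}\label{eq:Kdot}
\dot K=\Bigl[-S+\int\nabla(V_0+k_\tau*U)\cdot\nabla\Psi\,dG\Bigr]+\int w\cdot J\,dx+\dot\tau\,b,
\end{equation}
where
\[
w=\nabla\bigl(U(\chi'(r)-1)\bigr),\qquad b=\int\partial_\tau U\,P\chi(r)\,dx+\frac12\int U\chi'(r)\Delta p\,dx .
\]
By \eqref{eq:dec}, \eqref{eq:id1} and \eqref{eq:mainterm}, the bracket equals $-I+O(\sigma I)$.

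\smallskip
\emph{The term in $w$.} We have $w=(\chi'(r)-1)\nabla U-Ur\chi''(r)e$, so $|w|\le C\tau(\mathbf 1_A+|e|)$. By \eqref{eq:A} and \eqref{eq:crude}, $\|w\|_2\le C\tau\sqrt I$ and $\|w\|_\infty\le C$. By \eqref{eq:id1},
\[
\int w\cdot J\,dx=\E\bigl[(k_\tau*w)(Y)\cdot e(X)\bigr].
\]
By Cauchy--Schwarz, the points that are not good contribute at most $C\sqrt{\sigma^2I}\sqrt I=C\sigma I$. At a good point, \eqref{eq:tail} and the bound $\varphi_1(h-\xi)\le C\exp(|\xi|-|h|)$ give
\[
\E_x|(k_\tau*w)(Y)|\le C\int_{\R^D}\exp(-|h|)\,|w(x+\sigma h)|\,dh .
\]
By Minkowski's inequality the right side has $L^2(dx)$ norm at most $C\|w\|_2$. The good points thus contribute at most $C\tau I$.

\smallskip
\emph{The term in $b$.} The chain rule gives
\[
\chi'(r)\Delta p=\Delta\bigl(P\chi(r)\bigr)-\bigl(\chi(r)-r\chi'(r)\bigr)\Delta P-Pr^2\chi''(r)|e|^2 .
\]
The last two terms are $O(\mathbf 1_A+|e|^2)$. With the bounded function $f=\partial_\tau U+\frac12\Delta U$, it follows that
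\[
b=\int fP\chi(r)\,dx+O(\tau I).
\]
The function $f$ is almost centered under $P$. Indeed $k_\tau*f=\partial_\tau(k_\tau*U)$, so \eqref{eq:dec} gives
\[
\int fP=\int(k_\tau*f)\,g_\tau+O(\tau^N)=\int\partial_\tau V_\tau\,g_\tau+O(\tau^N)=-\partial_\tau\!\int g_\tau+O(\tau^N)=O(\tau^N).
\]
The function $\chi(r)$ is bounded and satisfies $|\nabla\chi(r)|\le C|e|$, so its variance under $P$ is at most $CI$. Hence
\[
|b|\le C(\sqrt I+\tau^N+\tau I)\le C\sqrt I,
\]
where we used $\tau\sqrt I\le C$. By \eqref{eq:crude}, $|\dot\tau b|\le C\tau I$.

Altogether, \eqref{eq:Kdot} reads $\dot K=-I+O(\sigma I)$, which proves \eqref{eq:lyap}.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\tau_t\le\min(\tau_0/2,\tau_2)$, where $\tau_0$ is the initial variance and $\tau_2\le\tau_1/2$ is a small constant. Let $t'$ be the last time before $t$ at which $\tau=2\tau_t$. On $[t',t]$ we have $\tau\le2\tau_t\le\tau_1$. By \eqref{eq:K},
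\[
K_t-K_{t'}\ge\frac1{4\eta\tau_t}-C>0
\]
if $\tau_2$ is small. So $\dot K_u>0$ for some $u\in[t',t]$, and \eqref{eq:lyap} forces $I_u<\tau_u^{2N-2}$. By monotonicity of the loss, \eqref{eq:KLI} and the choice of $N$,
\[
\KL(P\|p_t)\le\KL(P\|p_u)\le C\tau_u^{n/2}\le C\sigma_t^n .
\]
If instead $\tau_t>\tau_2$, then $p_t$ is bounded below by a positive constant. The divergence is bounded, and it suffices to enlarge $C_n$.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{th:main}
Let $P$ be any positive $C^\infty$ density on $\T^D$, with $D\ge1$, and let $\eta>0$. From every admissible initialization, the flow \eqref{eq:flow} satisfies
\[
\KL(P\|p_t)\longrightarrow0\qquad\text{as }t\to\infty .
\]
Moreover, let $p^{(m)}_t$ be the model trained by \eqref{eq:flow} with a uniform prior on $m$ points, the same $\sigma_0$, and initial means drawn independently from $G_0$. Then, almost surely,
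\[
\lim_{m\to\infty}\lim_{t\to\infty}\KL(P\|p^{(m)}_t)=0 .
\]
\end{theorem}

\begin{proof}
In case (ii) of Theorem~\ref{th:stall}, the first statement is already proved. In case (i), it follows from Theorem~\ref{th:cert}.

For the second statement, fix $T$. On $[0,T]$, the variances of all the models remain in one compact subset of $(0,\infty)$. On that range $p$ is bounded below, $\nabla^2\Psi$ is bounded, and $\nabla\Psi$ and $S$ are Lipschitz functions of $(G,\tau)$ for the Wasserstein distance $W_1$. The vector field \eqref{eq:flow} is therefore Lipschitz for the norm of $L^1(\pi)\times\R$, uniformly in $\pi$.

The empirical law of the initial means converges to $G_0$ in $W_1$ almost surely. Take an optimal coupling of the two laws as a common latent space. Gronwall's inequality then gives $\KL(P\|p_T^{(m)})\to\KL(P\|p_T)$. Since each loss is nonincreasing,
\[
\limsup_{m\to\infty}\lim_{t\to\infty}\KL(P\|p_t^{(m)})\le\KL(P\|p_T).
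\]
Let $T\to\infty$.
\end{proof}

\subsection{A failure case with the right fixed variance}

One might suspect that learning $\sigma$ helps only by finding a good value. The following example shows otherwise, in line with the experiment of \cite{BS}. Bad local optima of well-specified finite mixtures go back to \cite{Jin}. The one needed here must also resist the splitting of its components.

\begin{proposition}\label{pr:trap}
Let $\pi$ have no atoms. There are $\sigma_*>0$, a finite mixture $P=k_{\sigma_*^2}*G_*$ on $\T^{14}$, and a nonempty open set $\mathcal O\subset L^\infty(\pi;\R^{14})$ with the following properties.
\begin{itemize}
\item[(i)] With $\sigma$ frozen at $\sigma_*$, $\KL(P\|p_t)$ has a positive limit for every $\mu_0\in\mathcal O$.
\item[(ii)] With $\sigma$ learned from $\sigma_0=\sigma_*$, at any rate $\eta>0$, $\KL(P\|p_t)\to0$ for every $\mu_0\in\mathcal O$ whose law has finite entropy. Such decoders are dense in $\mathcal O$.
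\end{itemize}
\end{proposition}

\begin{proof}
Identify a vertex $y\in\{0,\pi\}^{14}$ of the torus with the signs $c_i=\cos y_i$. Let $a_i=3$ for $i\le8$ and $a_i=4$ for $i>8$. Put $\alpha=\sum_{i\le8}c_i$ and $\beta=\sum_{i>8}c_i$. Let $\mathcal V$ be the set of vertices with
\[
(\alpha,\beta)\in\{(0,0),\ \pm(2,-2),\ \pm(6,-4),\ \pm(8,-6)\}.
\]
On $\mathcal V$ we have $|a\cdot c|\le2$. Consider $f(x)=-\sum_{i\ne j}a_ia_j\cos x_i\cos x_j$. Its Hessian at a point of $\mathcal V$ is diagonal, with entries $2a_i\bigl(c_i(a\cdot c)-a_i\bigr)<0$.

Under permutations within the two groups and the flip $c\mapsto-c$, the set $\mathcal V$ has four orbits. The four corresponding vectors $(1,\alpha^2,\alpha\beta,\beta^2)$ are linearly independent, because the three ratios $\beta/\alpha$ are distinct. So there is an invariant signed measure $\delta$ on $\mathcal V$, of total mass zero, with $\int c_ic_j\,d\delta=-a_ia_j$ for all $i\ne j$. Let $G$ be uniform on $\mathcal V$. For small $\varepsilon>0$, $G_*=G+\varepsilon\delta$ is a probability measure. Set $p=k_\tau*G$ and $P=k_\tau*G_*$.

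Let $\lambda=e^{-\tau/2}$. For a vertex $y$,
\[
(2\pi)^{14}k_\tau(x-y)=\prod_i\bigl(1+2\lambda c_i\cos x_i+O(\lambda^4)\bigr).
\]
Terms that are odd in $c$ integrate to zero against $G$ and $\delta$. Hence $P/p=1+\varepsilon\bigl(2\lambda^2f+O(\lambda^4)\bigr)$ uniformly. This function is invariant under the shift of all coordinates by half a period, so its nonzero frequencies $\ell$ satisfy $|\ell|^2\ge2$. Convolution with $k_\tau$ multiplies frequency $\ell$ by $\lambda^{|\ell|^2}$. Therefore, in $C^2$,
\[
\Psi=\text{const}+\varepsilon\bigl(2\lambda^4f+O(\lambda^6)\bigr).
\]
Fix $\tau=\sigma_*^2$ so large that $\nabla^2\Psi$ is negative definite on $\mathcal V$. Since $\Psi$ is even, $\nabla\Psi=0$ on $\mathcal V$. Convolution with $k_\tau$ is injective, so $P\ne p$ and $p$ is not uniform. For small $\varepsilon$, the loss of $p$ is close to $H(p)$ and thus below $14\log2\pi$.

Let $\bar\mu$ be a decoder with values in $\mathcal V$ and law $G$. It is stationary for the frozen flow. The second variation of $\mathcal L$ in the direction $v$ is
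\[
-\int v^{\top}\nabla^2\Psi(\bar\mu)\,v\,d\pi+\int\Bigl(\frac1{p(x)}\int\nabla k_\tau(x-\bar\mu)\cdot v\,d\pi\Bigr)^2dP(x).
\]
The second term depends only on the averages of $v$ over the level sets of $\bar\mu$. The linearized flow therefore splits in two. On functions that are constant on these sets, it is a finite-dimensional, self-adjoint, negative definite map. On functions with zero averages, it is multiplication by $\nabla^2\Psi(\bar\mu)$. Both parts decay exponentially in $L^\infty$. By linearized stability, $\bar\mu$ attracts an open neighborhood $\mathcal O$, which proves (i).

Shrink $\mathcal O$ so that $\mathcal L<14\log2\pi$ on it. Theorem~\ref{th:main} then gives the convergence in (ii). For density, approximate a decoder uniformly by a simple function, and spread each of its values uniformly over a small cube.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:conc}

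In the idealized VAE, the annealing interpretation proposed in \cite{BS} holds in a strong form. A conservation law keeps training away from every suboptimal stationary point. For smooth positive data on the torus, the variance can become small only when the generated distribution is accurate. The combination is a global convergence guarantee that freezing $\sigma$ at its true value does not provide.

The analysis has definite limits. It concerns the population loss, an exact encoder and gradient flow in function space, and it does not cover Gaussian encoders or gradients in network weights. For Lipschitz decoders, finite initial entropy requires a latent dimension of at least $D$, although Theorem~\ref{th:cert} needs no such assumption. Convergence in Kullback--Leibler divergence is proved on the torus only. On $\R^D$ we obtain the reconstruction and, in time average, the score. No rate in $t$ is claimed.

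Two questions seem the most natural next steps. For noiseless data on a connected manifold, Theorem~\ref{th:stall} guarantees reconstruction but leaves open whether the density along the manifold is learned. The second question concerns variances that depend on $z$, which perform best in \cite{BS} and for which the conservation law above no longer applies.

\end{document}
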